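# A short proof of the asymptotic efficiency of Anbar's stochastic Newton–Raphson method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Anbar's procedure is a Robbins–Monro process whose gain is the reciprocal of a truncated least squares slope. We give a short proof that the process and the slope are strongly consistent and that the process is asymptotically normal with minimal variance. All the assumptions are implied by Anbar's. The regression function is differentiable at its root and lies between two lines of positive slope through it. The truncation interval has the derivative in its interior and ends below twice the smaller of those slopes. The errors are uniformly nondegenerate, have bounded moments of some order $p>2$, and have a limiting variance at the root. The proof consists of one moment bound and two telescoping sums.

*AMS subject classification:* 62L20, 62L05.

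*Key words and phrases:* Stochastic Approximation, Adaptive Robbins–Monro Procedure, Least Squares Slope, Asymptotic Efficiency.

## 1. Introduction

A Newton–Raphson step towards the root $\theta$ of a function $M$ requires a value of $M$ and a slope. Suppose that all one can obtain at a point $x$ is a random variable $Y(x)$ with mean $M(x)$. The method of Robbins and Monro (1951) uses the observation $Y_n$ taken at $X_n$ in place of the value, and damps the step:

$$X_{n+1}=X_n-A_nY_n/n,\qquad n=1,2,\ldots. \tag{1}$$

Let $\alpha=M'(\theta)$ and let $\sigma^2$ be the limiting variance of $Y(x)$ at $\theta$. For a constant gain $A_n=A>1/(2\alpha)$, Sacks (1958) showed under regularity conditions that $n^{1/2}(X_n-\theta)$ is asymptotically normal with variance $A^2\sigma^2/(2A\alpha-1)$. The least value, $\sigma^2/\alpha^2$, calls for the unknown gain $1/\alpha$. Venter (1967) attained it by estimating $\alpha$ from pairs of observations. Anbar (1978) attained it with one observation per step, by using a truncated version of the least squares slope

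$$b_{m,n}=\sum_{k=m}^n(X_k-\bar X_{m,n})Y_k\Big/\sum_{k=m}^n(X_k-\bar X_{m,n})^2, \tag{2}$$

where $\bar X_{m,n}$ is the mean of $X_m,\ldots,X_n$.

The difficulty is that the design points crowd together, so that the denominator of (2) is only of order $\log n$. Anbar bounds $\sum(X_k-\theta)^2$ from below by iterating the square of (1) and rearranging the resulting double sums. He controls $\bar X_{m,n}$ by solving (1) in terms of products of random factors and applying the martingale law of the iterated logarithm of Stout (1970). For the convergence of $X_n$ he refers to Robbins and Siegmund (1971), and for its second moments and limit law to the arguments of Sacks.

The closest later work is that of Lai and Robbins (1979, 1981), who also start from a representation of the solved recursion. For independent and identically distributed errors they developed a more extensive theory, which includes other truncation rules and a limit law for the slope. Wei (1985) studied consistency in general stochastic regression models, with an application to stochastic approximation.

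In this paper Anbar's main result, his Theorem 3, is proved in full, together with his Theorem 2 on the strong consistency of the slope. The recursion is never solved. Take $\theta=0$ and $X_1$ bounded, which costs no generality. Under Anbar's conditions a one-step induction shows that $X_n$ is of order $n^{-1/2}$ in $L^p$ for some $p>2$. The increments of $nX_{n+1}$ and of $nX_{n+1}^2$ can then simply be added up and estimated. The second sum gives the lower bound for the denominator, and the first gives the limit law. No random products, double sums or law of the iterated logarithm occur, and no theorem on stochastic approximation is quoted. From martingale theory we take only Doob's inequality, the $L^2$ convergence theorem and the central limit theorem.

Several ingredients are borrowed. The plan of comparing every term of (2) with $\log n$ is Anbar's, as are the third estimate of Lemma 3 and the use of indicators in Lemma 4. Lemma 1 is taken from Rio (2009), whose inequality is applied to stochastic approximation by Fan, Alquier and Doukhan (2021). The induction in Lemma 2 goes back to Chung (1954), and $L^p$ bounds of this kind are well known; see Jentzen et al. (2018). For linear $M$ and the gain $1/\alpha$, identity (6) below is classical; see Lai and Robbins (1979). In adaptive control, Liu (2026) obtains a logarithmic lower bound on information from a different quadratic identity.

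## 2. The results

Write $Z(x)=Y(x)-M(x)$, so that $\mathrm EZ(x)=0$. The conditions below keep Anbar's labels. His (M2), (Z3) and the second part of his (Z1) need not be assumed.

**(M1)** $M$ is measurable, $M(\theta)=0$, and $(x-\theta)M(x)>0$ for $x\ne\theta$.

**(M3)** $M(x)/(x-\theta)\to\alpha$ as $x\to\theta$.

**(M4)** $K|x-\theta|\le|M(x)|\le K_1|x-\theta|$ for all $x$, where $0<K<K_1<\infty$.

**(Z1)** $\sup_x\mathrm E|Z(x)|^p<\infty$ for some $p>2$.

**(Z2)** $\mathrm EZ^2(x)\to\sigma^2$ as $x\to\theta$.

**(Z4)** For some $\lambda,\gamma>0$ we have $\mathrm P\{|Z(x)|>\lambda\}\ge\gamma$ for all $x$.

The first three together will be called (M).

Let $X_1$ be any random variable and let $\mathscr F_n=\sigma(X_1,Y_1,\ldots,Y_n)$, $n\ge0$. Given $\mathscr F_{n-1}$, the observation $Y_n$ has the law of $Y(x)$ at $x=X_n$. The process is defined by (1) with

$$A_n^{-1}=\min\{\alpha_2,\max\{\alpha_1,b_{m(n),n-1}\}\}, \tag{3}$$

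where an undefined slope is assigned any fixed value. Throughout, the constants $\alpha_1,\alpha_2$ and the positive integers $m(n)$ satisfy

$$0<\alpha_1<\alpha<\alpha_2<2K,\qquad m(n)=O(n^\kappa)\ \text{ for some }0\le\kappa<1. \tag{4}$$

The restriction $\alpha_2<2K$ is Anbar's. The condition on $m(n)$ is weaker than his, which is $m(n)=o((\log n)^{1/2+\varepsilon})$ for every $\varepsilon>0$. His printed definition of $\bar X_{m,n}$ averages $X_{m+1},\ldots,X_n$; the proofs below apply to either definition.

In the proofs we take $\theta=0$ and $X_1$ bounded. To justify the latter, condition on $\{|X_1|\le R\}$. This preserves the conditional laws of the $Y_n$ and changes the probability of any event by at most $\mathrm P\{|X_1|>R\}$. Almost sure statements and limit laws therefore carry over on letting $R\to\infty$.

Put $Z_n=Y_n-M(X_n)$, $g_n=M(X_n)/X_n$ (with $g_n=\alpha$ if $X_n=0$) and $d_n=A_ng_n$. Then $X_n$, $A_n$ and $d_n$ are $\mathscr F_{n-1}$-measurable, $\mathrm E(Z_n\mid\mathscr F_{n-1})=0$, and

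$$X_{n+1}=(1-d_n/n)X_n-A_nZ_n/n,\qquad \tfrac12<a_1\le d_n\le a_2, \tag{5}$$

where $a_1=K/\alpha_2$ and $a_2=K_1/\alpha_1$.

We begin with the moment bound. The following inequality lets the usual mean square calculation be carried out in $L^p$.

**Lemma 1** (Rio). *If $p>2$, $U,V\in L^p$ and $\mathrm E(V\mid U)=0$, then*
$$\|U+V\|_p^2\le\|U\|_p^2+(p-1)\|V\|_p^2.$$

**Proof.** We may suppose $\|U\|_p>0$. The function $f(t)=\mathrm E|U+tV|^p$ is twice continuously differentiable. Jensen's inequality gives $f(t)\ge f(0)>0$, so $f'(0)=0$. Hölder's inequality gives $f''\le p(p-1)f^{1-2/p}\|V\|_p^2$. Since $2/p<1$,
$$(f^{2/p})''\le(2/p)f^{2/p-1}f''\le2(p-1)\|V\|_p^2.$$
Now apply Taylor's formula to $f^{2/p}$ on $[0,1]$. ∎

**Lemma 2.** *Under* (M), (Z1) *and* (4), *with $\theta=0$ and $X_1$ bounded, $\|X_n\|_p=O(n^{-1/2})$.*

**Proof.** By (5) and (Z1), each $v_n=\|X_n\|_p^2$ is finite. Fix $1<\rho<2a_1$. There is a nonrandom $n_0$ such that $(1-d_n/n)^2\le1-\rho/n$ for $n\ge n_0$. Lemma 1 applied to (5) then gives, for some constant $C$,
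$$v_{n+1}\le(1-\rho/n)v_n+C/n^2,\qquad n\ge n_0.$$
Let $B=\max\{n_0v_{n_0},\,C/(\rho-1)\}$. If $n\ge n_0$ and $v_n\le B/n$, then $v_{n+1}\le B/n-B/n^2\le B/(n+1)$. The lemma follows by induction. ∎

**Theorem 1.** *Let $X_n$ be defined by* (1)–(3). *Under* (M), (Z1) *and* (4), *$X_n\to\theta$ a.s.*

**Proof.** By Lemma 2, $\mathrm E\sum|X_n|^p<\infty$, because $p>2$. ∎

**Remark.** This convergence is known under weaker conditions (Robbins and Siegmund (1971)), and Anbar quotes it in that form. The version above is all that his main result requires.

We turn to the sums that occur in the slope. Write $r_n=(n\log n)^{1/2}$.

**Lemma 3.** *Under the conditions of Lemma 2, let $h_k$ be $\mathscr F_{k-1}$-measurable and bounded by a constant independent of $k$. Then almost surely*
$$\sum_{k=1}^n|X_k|=o(r_n),\qquad \sum_{k=1}^nh_kZ_k=o(r_n),\qquad \sum_{k=1}^nh_kX_kZ_k=o(\log n).$$
*The same holds for the sums over $m\le k\le n$, uniformly in $m\le n$.*

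**Proof.** Let $S_n=\sum_{k\le n}h_kZ_k$ and $G_n=\sum_{k\le n}|X_k|+\max_{k\le n}|S_k|$. Repeated use of Lemma 1 gives $\|S_n\|_p^2=O(n)$. Hence $\|G_n\|_p=O(n^{1/2})$, by Lemma 2 and Doob's inequality, and
$$\mathrm E\sum_{j\ge1}(G_{2^j}/r_{2^j})^p\le C\sum_{j\ge1}j^{-p/2}<\infty.$$
Thus $G_n=o(r_n)$ a.s. along the powers of $2$. This extends to all $n$, since $G_n$ is nondecreasing and $r_{2n}\le2r_n$ for $n\ge2$. The first two estimates follow.

By Lemma 2 and (Z1), $\mathrm E(h_kX_kZ_k)^2=O(1/k)$. The martingale $\sum_{k=2}^nh_kX_kZ_k/\log k$ is therefore bounded in $L^2$ and converges a.s. Kronecker's lemma gives the third estimate.

The last assertion follows by taking differences, as $r_n$ and $\log n$ increase to infinity. ∎

The two telescoping sums come directly from (1), which gives
$$kX_{k+1}-(k-1)X_k=X_k-A_kY_k,$$
$$kX_{k+1}^2-(k-1)X_k^2=X_k^2-2A_kX_kY_k+A_k^2Y_k^2/k.$$
Adding over $k$ and using $A_kY_k=d_kX_k+A_kZ_k$, we obtain

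$$nX_{n+1}=\sum_{k=1}^n(1-d_k)X_k-\sum_{k=1}^nA_kZ_k, \tag{6}$$

$$nX_{n+1}^2-(m-1)X_m^2=\sum_{k=m}^n(1-2d_k)X_k^2-2\sum_{k=m}^nA_kX_kZ_k+\sum_{k=m}^n\frac{A_k^2Y_k^2}{k}. \tag{7}$$

The noise makes the last sum in (7) grow at least logarithmically. The next lemma shows that only the sum of squares can offset it.

**Lemma 4.** *Assume* (Z4) *and the conditions of Lemma 2. Let $m=m(n)$ and $Q_n=\sum_{k=m}^nX_k^2$. Then $\liminf Q_n/\log n>0$ a.s.*

**Proof.** By (6) and Lemma 3, $nX_{n+1}=o(r_n)$, that is, $nX_{n+1}^2=o(\log n)$ a.s. Hence (7) and Lemma 3 give

$$\alpha_2^{-2}\sum_{k=m}^nY_k^2/k\le2a_2Q_n+o(\log n)\quad\text{a.s.} \tag{8}$$

Let $I_k$ be the indicator of $\{|Z_k|>\lambda\}$. Since $M(X_k)\to0$ a.s., we have $Y_k^2\ge\lambda^2I_k/4$ for all but finitely many $k$. The series $\sum k^{-1}\{I_k-\mathrm E(I_k\mid\mathscr F_{k-1})\}$ converges a.s., because its partial sums form a martingale bounded in $L^2$. By (Z4) and (4), almost surely,
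$$\sum_{k=m}^nY_k^2/k\ \ge\ \tfrac14\lambda^2\gamma\log(n/m)-O(1)\ \ge\ \tfrac14\lambda^2\gamma(1-\kappa)\log n-O(1).$$
Together with (8), this proves the lemma. ∎

**Theorem 2.** *Let $X_n$ be defined by* (1)–(3). *Under* (M), (Z1), (Z4) *and* (4), *$b_{m(n),n}\to\alpha$ and $A_n\to1/\alpha$ a.s.*

**Proof.** All sums run over $m=m(n)\le k\le n$, and all estimates hold a.s. By Lemma 3, both $\sum X_k$ and $\sum Y_k=\sum g_kX_k+\sum Z_k$ are $o(r_n)$. Since $m=o(n)$, the same lemma gives $\bar X_{m,n}=o(r_n/n)$. When the numerator and denominator of (2) are expanded, every term containing $\bar X_{m,n}$ is therefore $o(r_n^2/n)=o(\log n)$. So is $\sum X_kZ_k$. Hence
$$b_{m,n}=\frac{\alpha Q_n+\sum(g_k-\alpha)X_k^2+o(\log n)}{Q_n+o(\log n)}.$$
By Theorem 1 and (M3), $g_k\to\alpha$. Thus $|\sum(g_k-\alpha)X_k^2|\le\varepsilon Q_n+O(1)$ for each $\varepsilon>0$, and Lemma 4 gives $b_{m,n}\to\alpha$.

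This argument and Lemma 4 use nothing about the lower limit of summation except $m=O(n^\kappa)$. They therefore also give $b_{m(n+1),n}\to\alpha$. Since $\alpha_1<\alpha<\alpha_2$, it follows from (3) that $A_n\to1/\alpha$. ∎

The main result can now be read off from (6). We use the martingale central limit theorem in Lyapunov's form, a special case of Hall and Heyde (1980, Corollary 3.1). It states that if $(\xi_k,\mathscr F_k)$ are martingale differences, $\sup_k\mathrm E|\xi_k|^p<\infty$ for some $p>2$, and $n^{-1}\sum_{k\le n}\mathrm E(\xi_k^2\mid\mathscr F_{k-1})$ tends in probability to a constant $s^2$, then $n^{-1/2}\sum_{k\le n}\xi_k$ tends in law to $N(0,s^2)$.

**Theorem 3.** *Let $X_n$ be defined by* (1)–(3). *Under* (M), (Z1), (Z2), (Z4) *and* (4),
$$n^{1/2}(X_n-\theta)\to N(0,\sigma^2/\alpha^2)\quad\text{in law}.$$

**Proof.** By Theorems 1 and 2, $d_k\to1$ a.s., so $\|1-d_k\|_2\to0$ by bounded convergence. Lemma 2 gives
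$$\mathrm E\Big|\sum_{k=1}^n(1-d_k)X_k\Big|\le\sum_{k=1}^n\|1-d_k\|_2\|X_k\|_2=\sum_{k=1}^no(k^{-1/2})=o(n^{1/2}).$$
It follows from (6) that
$$n^{1/2}X_{n+1}=-n^{-1/2}\sum_{k=1}^nA_kZ_k+o_P(1).$$
The martingale differences $A_kZ_k$ have bounded $p$th moments. By (Z2) and Theorems 1 and 2,

$$n^{-1}\sum_{k=1}^nA_k^2\,\mathrm E(Z_k^2\mid\mathscr F_{k-1})\to\sigma^2/\alpha^2\quad\text{in probability}. \tag{9}$$

The central limit theorem gives the result. ∎

**Remark.** In (9), condition (Z2) was read as including $\mathrm EZ^2(\theta)=\sigma^2$. The theorem also holds if the limit in (Z2) is taken only over $x\ne\theta$. As the conditional variances are bounded, it suffices to check that $\sum_{k\le n}\mathrm P\{X_k=0\}=o(n)$.

By (5) and Jensen's inequality, $\mathrm E(|X_{k+1}|\mid\mathscr F_{k-1})\ge(1-a_2/k)|X_k|$. On $\{X_k=0\}$ the left side is at least $\lambda\gamma/(\alpha_2k)$, by (Z4). With $u_k=\mathrm E|X_k|$ this gives
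$$\lambda\gamma\alpha_2^{-1}\,\mathrm P\{X_k=0\}\le ku_{k+1}-(k-1)u_k+a_2u_k.$$
By Lemma 2, the sum of the right side over $k\le n$ is $O(n^{1/2})$, as required.
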